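# An Elementary Proof of the Pseudo-dimension Bound for Data-driven Multiple Hyper-parameter Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of Le, Nguyen and Nguyen (2026) for tuning several hyperparameters rest on a pseudo-dimension bound for losses described by polynomial first-order formulas. Their proof, and its later sharpening by Nguyen and Nguyen (2026), import the singly exponential elimination theory of real algebraic geometry. We give a short, self-contained proof that uses only linear algebra and elementary analysis. We show that one weak property of a predicate, being locally constant wherever a short list of polynomials has a fixed zero pattern, survives a block of quantifiers. The same property bounds the number of labelings of a sample. The proof covers any number of quantifier blocks and yields the sharpened bound with explicit constants.

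## 1. Introduction

Data-driven algorithm design (Balcan, 2020; Gupta and Roughgarden, 2020) selects hyperparameters from a sample of problem instances. The sample size needed for this choice to generalize is controlled by the pseudo-dimension of the loss class. This quantity is hard to bound because a hyperparameter usually affects the loss through the solution of a training problem.

Le, Nguyen and Nguyen (2026) observed that the statement "the loss is at least $t$" is nevertheless a first-order formula in the hyperparameter $\alpha\in\mathbb R^p$. Suppose this formula has a fixed number $K$ of quantifier blocks, of dimensions $d_1,\dots,d_K$, and involves $M$ polynomials of degree at most $\Delta$. Their main result (Theorem 4.1 there) bounds the pseudo-dimension by

$$
O\Big(p\prod_{k=1}^K(d_k+1)\log M+p^2\prod_{k=1}^K d_k\log\Delta\Big).\tag{1}
$$

Nguyen and Nguyen (2026) later replaced $p^2$ by $p$.

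Both papers deduce the bound from two substantial theorems. The first is quantifier elimination or block elimination (Basu, Pollack and Roy, 2006, Chapter 14), which is built on infinitesimal deformations, parametrized representations of algebraic points, and subresultants. The second bounds the number of sign conditions of a polynomial family, or of their connected components. The proof below needs neither theorem.

**Contributions.**

- We introduce *tame* predicates and show that quantifying over $d$ variables raises their complexity from $D$ to at most $D^{16(d+1)}$ (Proposition 4.3).
- With the same tools, we bound the number of values of a tame map (Proposition 4.4).
- We deduce (1), with $p$ in place of $p^2$ (Theorem 4.1), and recover the guarantees for training and validation losses (Section 5).

Section 4 and the two appendices contain the entire proof. Citations in them only assign credit.

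**Technical challenges.** An induction over quantifier blocks needs a property that is preserved by projection. Having a short quantifier-free description is such a property, but maintaining it requires telling apart the real roots of polynomials with parameters. Tameness records only where a truth value can change, so a bound on the size of the roots suffices.

The price is that, after one block, the set to be projected comes with no defining formula. After a lifting, we know it only through open and closed subsets of real zero sets. We handle such a subset with a continuous penalty that is polynomial near it. For large penalty weights, the relevant minimizers lie where the penalty is polynomial.

**Notations.** Polynomials have real coefficients, and degree means total degree. We write $Z(F)$ for the real zero set of $F$ and $\mathbb I(\cdot)\in\{0,1\}$ for a truth value. Subsets of $\mathbb R^n$ carry the relative topology. Logarithms have base 2.

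### 1.1. Related Works

**Guarantees for data-driven tuning.** Balcan, Nguyen and Sharma (2025) treated a single hyperparameter. The route through quantifier elimination goes back to Goldberg and Jerrum (1995). Nguyen and Nguyen (2026) obtained their improvement by using only the invariance of truth values on connected sign cells. Tameness is a variant of that invariance, which they take from block elimination and we prove directly.

**Penalties and critical values.** Adding high even powers to a polynomial turns its critical values into eigenvalues of an explicit matrix. This device is classical (Hanzon and Jibetean, 2001; Basu, Pollack and Roy, 2006; Jeronimo and Perrucci, 2010).

The closest argument to ours is in OpenAI (2026), on the complexity of existential–universal sentences. It uses a penalized minimum, a characteristic polynomial and root bounds to show that solvability of a quartic equation is locally constant on explicit parts of parameter space. When the set being projected is the whole zero set of a quartic, our Lemma B.1 is essentially that result. That paper also lifts by a reciprocal and minimizes near an open and closed subset, in order to extract witnesses that it then identifies by root labels. Meiburg (2026) decides sentences with any fixed number of blocks, using a formal homotopy and root labels.

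We add two steps. First, we project an arbitrary open and closed subset of a zero set, so that the argument iterates without witnesses or labels. Second, we use one auxiliary variable per block, whereas a reduction to quartics uses one per arithmetic gate. This keeps the dependence on $M$ logarithmic.

## 2. Preliminaries

### 2.1. Backgrounds on Learning Theory

**Definition 2.1** (Pseudo-dimension; Pollard, 1984). Let $\mathcal F=\{f_\alpha:\mathcal X\to\mathbb R\mid\alpha\in\mathcal A\}$. Then $\operatorname{Pdim}(\mathcal F)$ is the supremum of all $N$ for which there are $x_1,\dots,x_N\in\mathcal X$ and $t_1,\dots,t_N\in\mathbb R$ such that the map $\alpha\mapsto(\mathbb I(f_\alpha(x_i)\ge t_i))_{i=1}^N$ takes $2^N$ values on $\mathcal A$.

### 2.2. First-order Formulas

**Definition 2.2** (Polynomial first-order formula). A formula with block dimensions $d_1,\dots,d_K\ge1$ and complexity $(M,\Delta)$ is an expression

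$$
\Phi(\alpha)=(\mathsf Q_1\theta^{[1]}\in\mathbb R^{d_1})\cdots(\mathsf Q_K\theta^{[K]}\in\mathbb R^{d_K})\ \psi(\alpha,\theta^{[1]},\dots,\theta^{[K]}).
$$

Here each $\mathsf Q_k$ is $\exists$ or $\forall$, and $\psi$ is a Boolean function of the signs (negative, zero or positive) of at most $M$ polynomials of degree at most $\Delta$.

## 3. Problem Settings

We use the setting of Le, Nguyen and Nguyen (2026). Hyperparameters range over $\mathcal A\subseteq\mathbb R^p$ and model parameters over a box $\Theta\subset\mathbb R^d$. An instance $x$ determines a training objective $f_x(\alpha,\theta)$ and a validation objective $g_x(\alpha,\theta)$. The set $\mathcal S(x,\alpha)=\arg\min_{\theta\in\Theta}f_x(\alpha,\theta)$ is assumed nonempty. The losses

$$
\ell^{\rm tr}_\alpha(x)=\min_{\theta\in\Theta}f_x(\alpha,\theta),\qquad \ell^{\rm val}_\alpha(x)=\inf_{\theta\in\mathcal S(x,\alpha)}g_x(\alpha,\theta)
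$$

form classes $\mathcal L^{\rm tr}$ and $\mathcal L^{\rm val}$ as $\alpha$ varies. The following assumption is needed only in Section 5.

**Assumption 3.1** (Piecewise polynomial structure). For every $x$, the signs of $M_f$ boundary polynomials determine which of at most $T_f$ polynomials gives the value of $f_x$. All these polynomials have degree at most $\Delta_f$, where $\Delta_f\ge1$. The same holds for $g_x$ with $(M_g,T_g,\Delta_g)$.

## 4. A General Learning-theoretic Complexity Bound via Tame Predicates

**Theorem 4.1** (Pseudo-dimension bound). *Let $\mathcal F=\{f_\alpha:\mathcal X\to\mathbb R\mid\alpha\in\mathcal A\}$, where $\mathcal A\subseteq\mathbb R^p$ is arbitrary. Suppose that for every $x\in\mathcal X$ and $t\in\mathbb R$, the condition $f_\alpha(x)\ge t$ is equivalent on $\mathcal A$ to a formula $\Phi_{x,t}(\alpha)$ with block dimensions $d_1,\dots,d_K$ and complexity $(M,\Delta)$. Then*

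$$
\operatorname{Pdim}(\mathcal F)\le 24\cdot16^K\,p\,\Big(\prod_{k=1}^K(d_k+1)\Big)\log\max\{M,\Delta,2\}.
$$

**Comparison to existing works.** Since $\prod_k(d_k+1)\le2^K\prod_kd_k$, for fixed $K$ the bound is

$$
O\Big(p\prod_{k}(d_k+1)\log M+p\prod_kd_k\log\Delta\Big).
$$

This implies (1) and matches the rate of Nguyen and Nguyen (2026). In the degenerate case $M=\Delta=1$, the logarithms here and in (1) must be read as $1$.

The proof uses the following notion. Given polynomials $P_1,\dots,P_s$ on $\mathbb R^n$, the *zero pattern* of a point $w$ is $\{i:P_i(w)=0\}$. A *stratum* is the set of all points with a given zero pattern.

**Definition 4.2** (Tame map). Let $s,\Delta$ be positive integers. A map $h$ from $\mathbb R^n$ to a finite set is *$(s,\Delta)$-tame* if there is a list of at most $s$ polynomials of degree at most $\Delta$ such that the restriction of $h$ to each stratum is locally constant. We abbreviate $(D,D)$-tame to *$D$-tame*.

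Three facts follow directly.

- **(T1)** Any function of the signs of $s$ polynomials of degree at most $\Delta$ is $(s,\Delta)$-tame, since on a stratum each polynomial vanishes everywhere or nowhere.
- **(T2)** Any function of $N$ maps that are $(s,\Delta)$-tame is $(Ns,\Delta)$-tame, by concatenating their lists. In particular, negation preserves tameness.
- **(T3)** If the zero pattern of the list for $h$ is locally constant on a set $X$, then so is $h$, since each point has a neighborhood in $X$ contained in one stratum.

The next two propositions are proved in Appendix B.

**Proposition 4.3** (One quantifier block). *Let $D\ge2$ and $d\ge1$. If $h:\mathbb R^m\times\mathbb R^d\to\{0,1\}$ is $D$-tame, then the predicates $(\exists\theta)\,h(y,\theta)$ and $(\forall\theta)\,h(y,\theta)$ are $D^{16(d+1)}$-tame on $\mathbb R^m$.*

The exponent does not depend on the number $m$ of free variables. This is why no $p^2$ appears in Theorem 4.1.

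**Proposition 4.4** (Counting values). *An $(s,\Delta)$-tame map on $\mathbb R^p$ takes at most $\binom{4s\Delta+p}{p}(8\Delta+1)^p$ values.*

*Proof of Theorem 4.1.* By (T1), the quantifier-free part of $\Phi_{x,t}$ is $\max\{M,\Delta,2\}$-tame. Applying Proposition 4.3 to each block, innermost first, shows that $\Phi_{x,t}$ is $D$-tame with

$$
\log D=16^K\Big(\prod_{k}(d_k+1)\Big)\log\max\{M,\Delta,2\}.
$$

Let $(x_i,t_i)_{i=1}^N$ be as in Definition 2.1. Put $\nu=N/p$, where we may assume $\nu\ge1$. The map $(\Phi_{x_i,t_i})_{i=1}^N$ takes $2^N$ values and is $(ND,D)$-tame by (T2). Proposition 4.4 and the inequality $\binom ap\le(3a/p)^p$ give

$$
2^\nu\le3(4\nu D^2+1)(8D+1)\le135\,\nu D^3.
$$

Since $\nu\le2\cdot2^{\nu/2}$ and $D\ge2$, we get $2^{\nu/2}\le270D^3\le D^{12}$. Hence $N\le24\,p\log D$. ∎

**Remark 4.5.** Nguyen and Nguyen (2026) also allow the threshold condition to be a Boolean function of $J$ such formulas. By (T2) we may then replace $D$ by $JD$, which adds $24\,p\log J$ to the bound and recovers that version too.

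## 5. Data-driven Tuning via Training and Validation Objectives

Applying Theorem 4.1 to the formulas of Le, Nguyen and Nguyen (2026) gives their Theorems 5.1 and 6.1, again with $p$ in place of $p^2$.

**Corollary 5.1.** *Under Assumption 3.1, let $M_{\rm tot}=M_f+T_f+M_g+T_g+d$ and $\Delta_{\rm tot}=\max\{\Delta_f,\Delta_g\}$. Then*

$$
\operatorname{Pdim}(\mathcal L^{\rm tr})=O\big(pd\log((M_f+T_f+d)\Delta_f)\big),\qquad
\operatorname{Pdim}(\mathcal L^{\rm val})=O\big(pd^2\log(M_{\rm tot}\Delta_{\rm tot})\big).
$$

*Proof.* The condition $\ell_\alpha^{\rm tr}(x)\ge t$ reads $(\forall\theta)[\theta\notin\Theta\lor f_x(\alpha,\theta)\ge t]$. It involves at most $2d+M_f+T_f$ polynomials, of degree at most $\Delta_f$. The condition $\ell_\alpha^{\rm val}(x)\ge t$ reads

$$
(\forall\theta)(\exists\theta')\big[\theta\notin\Theta\ \lor\ g_x(\alpha,\theta)\ge t\ \lor\ \big(\theta'\in\Theta\land f_x(\alpha,\theta')<f_x(\alpha,\theta)\big)\big].
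$$

It involves at most $4d+M_g+T_g+2M_f+T_f^2$ polynomials, of degree at most $\Delta_{\rm tot}$. Theorem 4.1 applies to both. ∎

## 6. Conclusion and Future Works

The pseudo-dimension bound for first-order formulas follows from tracking where a truth value can change, and one penalized minimization both propagates this information and counts labelings. The argument gives less than quantifier elimination does, since it produces no equivalent quantifier-free formula and no decision algorithm. We have not optimized the factor $16^K$, and it would be interesting to determine the right dependence on $K$.

## Appendix A. The Penalized Problem and Its Properties

Let $y\in\mathbb R^m$ and $z\in\mathbb R^n$, with $m\ge0$ and $n\ge1$. Fix an odd positive integer $r$ and a polynomial $F(y,z)\ge0$ of degree at most $r$. Define

$$
R(z)=\frac1{r+1}\sum_{i=1}^n z_i^{r+1},\qquad G(y,\lambda,z)=R(z)+\lambda F(y,z).
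$$

The function $R$ is nonnegative and has compact sublevel sets. Our first lemma is the classical eigenvalue device mentioned in Section 1.1.

**Lemma A.1** (Critical points and values).

*(a) For each $(y,\lambda)$, the function $G(y,\lambda,\cdot)$ has at most $r^n$ critical points.*

*(b) There is a polynomial $\chi(y,\lambda,v)$, monic in $v$ and of degree less than $(r+1)^{n+1}$, that vanishes whenever $v$ is a critical value of $G(y,\lambda,\cdot)$.*

*Proof.* The critical points are the solutions of

$$
z_i^r=-\lambda\,\frac{\partial F}{\partial z_i}(y,z),\qquad i=1,\dots,n.\tag{2}
$$

Each right-hand side has degree less than $r$ in $z$, and degree at most $r$ in $(y,\lambda,z)$. Substituting it for a factor $z_i^r$ of a monomial therefore lowers the degree in $z$ and does not raise the total degree. By repeated substitution, every polynomial $W(y,\lambda,z)$ agrees on the solutions of (2) with a polynomial

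$$
\sum_{\gamma\in\Gamma}c_\gamma(y,\lambda)\,z^\gamma,\qquad \Gamma=\{0,\dots,r-1\}^n,
$$

of degree at most $\deg W$.

(a) Fix $(y,\lambda)$ and a finite set of critical points. Every real function on this set is the restriction of a polynomial, hence a linear combination of the $r^n$ monomials $z^\gamma$. So the set has at most $r^n$ elements.

(b) Take $W=Gz^\beta$ for each $\beta\in\Gamma$. On the solutions of (2), we obtain

$$
Gz^\beta=\sum_{\gamma\in\Gamma}A_{\beta\gamma}(y,\lambda)\,z^\gamma,\qquad\deg A_{\beta\gamma}\le r+1+|\beta|-|\gamma|,
$$

where $|\beta|=\sum_i\beta_i$ and a negative bound means that the entry is zero. The vector $(z^\gamma)_{\gamma\in\Gamma}$ is nonzero because $z^0=1$. Thus every critical value is an eigenvalue of $A(y,\lambda)$, and we take $\chi=\det(vI-A)$. In each term of the determinant the differences $|\beta|-|\gamma|$ sum to zero, so $\deg\chi\le(r+1)r^n$. ∎

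Call $C\subseteq Z(F)$ a *piece* if it is open and closed in $Z(F)$. Then $C$ and $C'=Z(F)\setminus C$ are disjoint closed subsets of $\mathbb R^{m+n}$. Write $\delta_S$ for the distance to a set $S$, truncated at $1$, with $\delta_\emptyset\equiv1$. Put

$$
U_C=\{\delta_C<\delta_{C'}\},\qquad F_C=F+\max\{0,\ \delta_C-\delta_{C'}\}.
$$

The function $F_C$ is continuous and nonnegative, and its zero set is exactly $C$. It equals $F$ on the open set $U_C\supseteq C$.

Disjoint pieces $C_1,C_2$ have disjoint sets $U_{C_1},U_{C_2}$. Indeed, $C_2\subseteq C_1'$ gives $\delta_{C_1}<\delta_{C_2}$ on $U_{C_1}$, and symmetrically $\delta_{C_2}<\delta_{C_1}$ on $U_{C_2}$.

We now apply the usual penalty method to $F_C$. For $\lambda\ge0$, define

$$
\mu(y,\lambda)=\min_{z}\,\big[R(z)+\lambda F_C(y,z)\big],\qquad\rho(y)=\inf\{R(z):(y,z)\in C\},
$$

with $\inf\emptyset=\infty$.

**Lemma A.2** (Penalized minimum).

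*(a) The function $\mu$ is continuous, and $\mu(y,\lambda)\uparrow\rho(y)$ as $\lambda\to\infty$.*

*(b) For every bounded $B\subseteq\mathbb R^m$ and every $T\ge0$, there is $\lambda_0$ with the following property. If $y\in B$, $\lambda\ge\lambda_0$ and $\mu(y,\lambda)\le T$, then $G(y,\lambda,\cdot)$ has a critical point $z$ with $(y,z)\in U_C$ and with critical value $\mu(y,\lambda)$.*

*Proof.* (a) Comparison with $z=0$ shows that only points with $R(z)\le\lambda F_C(y,0)$ matter. Locally in $(y,\lambda)$, the minimum can thus be taken over a fixed compact set, so it exists and is continuous.

Clearly $\mu(y,\lambda)$ is nondecreasing in $\lambda$ and at most $\rho(y)$. Suppose its limit $\mu_\infty$ is finite. Minimizers $z_\lambda$ then satisfy $R(z_\lambda)\le\mu_\infty$ and $F_C(y,z_\lambda)\le\mu_\infty/\lambda$. As $\lambda\to\infty$, they accumulate at some $z$ with $(y,z)\in C$ and $R(z)\le\mu_\infty$. Hence $\rho(y)\le\mu_\infty$.

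(b) The set $\{(y,z)\notin U_C: y\in\overline B,\ R(z)\le T\}$ is compact and disjoint from $C$, so $F_C\ge c$ on it for some $c>0$. Take $\lambda_0>T/c$. Under the stated conditions, a minimizer $z$ has $R(z)\le T$ and $F_C(y,z)<c$, so $(y,z)\in U_C$. Since $F_C=F$ on this open set, $z$ is a local minimizer of $G(y,\lambda,\cdot)$ with value $\mu(y,\lambda)$. ∎

## Appendix B. Proofs for Section 4

### B.1. One quantifier block

The main step is to project a piece. Locally on a stratum, we show that membership in the projection is decided by comparing one continuous function with a level that it never attains.

**Lemma B.1** (Projection of a piece). *Let $F$, $r$ and $C$ be as in Appendix A, and let $L=(r+1)^{n+1}$. Then the predicate $(\exists z)\,[(y,z)\in C]$ is $(L^2,L)$-tame.*

*Proof.* The predicate says that $\rho(y)<\infty$. Expand the polynomial of Lemma A.1(b) as

$$
\chi=\sum_{0\le i,j<L}c_{ij}(y)\,\lambda^iv^j,
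$$

and take the $c_{ij}$ as the list. Fix a stratum $Y$ and a point $y_0\in Y$.

Each $c_{ij}$ vanishes everywhere or nowhere on $Y$, and not all of them vanish, because $\chi$ is monic in $v$. Let $(a,b)$ be the lexicographically largest pair with $c_{ab}\ne0$ on $Y$. For $y\in Y$,

$$
\chi(y,\lambda,v)=q(y,v)\,\lambda^a+(\text{lower powers of }\lambda),\qquad q(y,v)=\sum_{j\le b}c_{aj}(y)\,v^j.\tag{3}
$$

The roots of a univariate polynomial stay bounded while its coefficients stay bounded and its leading coefficient stays away from zero. We use this fact twice.

First, apply it to $q(y,\cdot)$, whose leading coefficient is $c_{ab}(y)$. This gives a bounded neighborhood $B$ of $y_0$ in $Y$ and a number $T>0$ such that

$$
q(y,v)\ne0\qquad\text{for all }y\in B,\ v\ge T.\tag{4}
$$

Second, apply it to $\chi(y,\cdot,T)$, whose leading coefficient is $q(y,T)$. After shrinking $B$, there is $\lambda_0>0$ such that $\chi(y,\lambda,T)\ne0$ for all $y\in B$ and $\lambda\ge\lambda_0$. For such $(y,\lambda)$, the number $T$ is not a critical value of $G(y,\lambda,\cdot)$. Enlarging $\lambda_0$ so that Lemma A.2(b) applies to $B$ and $T$, we conclude that

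$$
\mu(y,\lambda)\ne T\qquad\text{for all }y\in B,\ \lambda\ge\lambda_0.\tag{5}
$$

Now let $y\in B$.

- Suppose $\rho(y)=\infty$. Then $\mu(y,\lambda)\to\infty$, so (5) and the intermediate value theorem give $\mu(y,\lambda_0)>T$.
- Suppose $\rho(y)<\infty$. Lemma A.2(b), applied to the set $\{y\}$ and the level $\rho(y)$, shows that $\chi(y,\lambda,\mu(y,\lambda))=0$ for all large $\lambda$. Divide by $\lambda^a$ and let $\lambda\to\infty$. By (3), $q(y,\rho(y))=0$. By (4), $\mu(y,\lambda_0)\le\rho(y)<T$.

Within $B$, the predicate is therefore true exactly where $\mu(\cdot,\lambda_0)<T$, and false exactly where $\mu(\cdot,\lambda_0)>T$. Both sets are open in $B$, so the predicate is constant near $y_0$ in $Y$. ∎

*Proof of Proposition 4.3.* By negation, it suffices to treat $\exists$. Let $P_1,\dots,P_s$, with $s\le D$, be the list for $h$. Define

$$
E_k=\sum_{|I|=k}\ \prod_{i\in I}P_i^2,
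$$

where $I$ ranges over subsets of $\{1,\dots,s\}$, so that $E_0=1$ and $E_{s+1}=0$. Then $E_k\ge0$, with strict inequality exactly where at least $k$ of the $P_i$ are nonzero. With one new variable $u$, put

$$
F_k(y,\theta,u)=E_{k+1}+(uE_k-1)^2,\qquad k=0,\dots,s.
$$

These polynomials are nonnegative and have degree at most $r=4D^2+3$.

A point $(y,\theta)$ extends to a zero of $F_k$ if and only if exactly $k$ of the $P_i$ are nonzero there. On the set of such points the zero pattern is locally constant: the $k$ nonzero polynomials stay nonzero nearby, which forces the others to stay zero. By (T3), $h$ is locally constant on this set. Hence

$$
C_k=\{(y,\theta,u)\in Z(F_k):h(y,\theta)=1\}
$$

is a piece of $Z(F_k)$. Moreover,

$$
(\exists\theta)\,h(y,\theta)\iff\bigvee_{k=0}^s(\exists\theta,u)\,[(y,\theta,u)\in C_k].
$$

Apply Lemma B.1 with $z=(\theta,u)$ and $L=(4D^2+4)^{d+2}\le D^{5(d+2)}$. By (T2), the disjunction is $((D+1)L^2,L)$-tame. Finally, $(D+1)L^2\le D^{10d+22}\le D^{16(d+1)}$. ∎

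### B.2. Counting values

Proposition 4.4 is a crude form of known bounds (Warren, 1968; Basu, Pollack and Roy, 2005). We derive it from Appendix A by two familiar arguments: choosing a maximal set of active constraints (Basu, Pollack and Roy, 2006, Chapter 13), and the zero-pattern count of Rónyai, Babai and Ganapathy (2001).

*Proof of Proposition 4.4.* Let $h$ be the map and $P_1,\dots,P_s$ its list. Choose one point for each value of $h$. Then choose $\varepsilon>0$ such that, at each chosen point, every $P_i^2$ is either zero or at least $\varepsilon$. Put

$$
Q_i=P_i^2(P_i^2-\varepsilon),\qquad X=\{Q_1\ge0,\dots,Q_s\ge0\}.
$$

The set $X$ is closed and contains the chosen points. On $X$, each $P_i^2$ avoids the interval $(0,\varepsilon)$, so $h$ is locally constant on $X$ by (T3). For each value $c$, the set $X_c=X\cap h^{-1}(c)$ is thus nonempty, closed, and open in $X$.

*Each value gives a piece.* Among the zero patterns of $(Q_1,\dots,Q_s)$ that occur on $X_c$, choose an inclusion-maximal one, $I=I(c)$. Let $F_I=\sum_{i\in I}Q_i^2$. The set $C_c=X_c\cap Z(F_I)$ is nonempty and closed. At each of its points, maximality gives $Q_j>0$ for all $j\notin I$. Nearby points of $Z(F_I)$ therefore lie in $X$, and hence in $X_c$. So $C_c$ is a piece of $Z(F_I)$.

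*Few values share a pattern.* Values with the same $I$ give disjoint nonempty pieces of $Z(F_I)$. Use Appendix A with $F=F_I$, $m=0$, $n=p$ and $r=8\Delta+1$. Each of these finitely many pieces has $\mu\le\rho<\infty$. By Lemma A.2(b), for one sufficiently large $\lambda$, each of the disjoint sets $U_{C_c}$ contains a critical point of $R+\lambda F_I$. By Lemma A.1(a), there are at most $(8\Delta+1)^p$ such values.

*Few patterns occur.* For each zero pattern $I$ of $(Q_1,\dots,Q_s)$, choose a point $w_I$ realizing it and put $W_I=\prod_{i\notin I}Q_i$. Then $W_I(w_J)\ne0$ if and only if $J\subseteq I$. With the patterns ordered by size, the matrix $(W_I(w_J))$ is triangular with nonzero diagonal. The $W_I$ are therefore linearly independent. They have degree at most $4s\Delta$, so there are at most $\binom{4s\Delta+p}{p}$ patterns.

Multiplying the last two bounds proves the proposition. ∎
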